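# Optimal Order and Minimax Rates for Average Treatment Effects with High-Dimensional Gaussian Covariates, Polynomial Outcomes and No Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the average treatment effect (ATE) that invert the propensity score fail when treatment is nearly deterministic. Robust Causal Learning replaces the inverse by a polynomial and leaves its best degree open. We find that degree, and show that it limits every estimator, in the following model. There are $N$ units and $p$ Gaussian covariates with an unknown covariance of bounded norm. Finitely many treatments are assigned through linear indices and a fixed link, and the outcome regressions are arbitrary polynomials of fixed degree $\ell$. Sparsity and overlap are not assumed, but the covariance between covariates and indices must stay nondegenerate.

For a known link, the minimax error has order $\min\{1,N^{-1/2}(1+p/N)^{r/2}\}$, where $r$ is the least degree of a polynomial solving an explicit linear system. For binary probit or deterministic assignment, $r=2\ell$, so consistency is possible exactly when $p=o(N^{1+1/(2\ell)})$. For noisy probit assignment and $p=N^a$ below this threshold, the rate persists within any fixed neighborhood of the identity covariance. When $p=O(N)$, an upper bound on $r$ suffices for root-$N$ estimation with an unknown link. For smooth links and delocalized indices, this last result extends to linear mixtures of independent non-Gaussian variables.

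## I. Introduction

Decisions about credit, prices and medical care are often based on a score computed from many covariates. Estimating the ATE from the resulting records is difficult for two reasons. The score may almost determine the treatment, so the inverse propensity weights of Double/Debiased Machine Learning (DML) [2] explode. There may also be more covariates than units, so the nuisance functions cannot be learned accurately.

Huang et al. [1] proposed Robust Causal Learning (RCL) to remove the inverse. Following Mackey, Syrgkanis and Zadik [3], they construct a polynomial weight of degree $r$ that is orthogonal to order $k$. Their score contains counterfactual outcomes and conditional moments. Their algorithm resamples residuals for the former and pools the latter over all units. They leave the optimal $(r,k)$ open.

Some structure is needed for this program, because DML is already minimax optimal for the ATE with unrestricted black-box nuisances [4]. We take the structure from the simulations of [1]: Gaussian covariates, assignment to the largest of several linear scores, and polynomial outcomes. In this model, pooled moment equations give exact unbiasedness even when the estimated index is barely correlated with the true one.

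The closest results assume linear or generalized linear outcomes. Celentano and Wainwright [5] obtain consistency for $p\asymp N$ with known covariance. Their simulations also show that one omitted quadratic term biases the usual doubly robust estimator. Chen, Liu and Mukherjee [6] obtain root-$N$ estimators when the covariance is known or the sample covariance is invertible. Cai et al. [7] use polynomial outcomes to identify and estimate effects without overlap. For unknown covariance and $p\ge N^{1+c}$, the related problem of estimating explained variance has no consistent solution [8], [9].

We make four contributions.

1. We construct an observable polynomial score that is exactly unbiased for outcomes of any fixed degree, with several treatments and no overlap (Theorem 1).
2. We obtain root-$N$ estimators for $p=O(N)$ with unknown covariance, although each outcome regression has order $p^\ell$ free coefficients. They cover unknown links and a class of non-Gaussian covariates (Theorem 2).
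3. For every known link in our model, we prove that the least degree of the score determines the minimax rate in all dimensions (Theorem 3).
4. For binary probit assignment, we show that this degree is $2\ell$. With noisy assignment and $p=N^a$, $1<a<1+1/(2\ell)$, the lower bound holds even for covariances close to the identity (Theorem 4).

Several ingredients are borrowed. For $\ell=1$, identification rests on the nonlinearity used by Heckman [10]. Removing Gaussian noise from a polynomial is classical [11]. The lower bounds use hidden directions with matched moments [12], hypercontractivity in the manner of [13], and Gaussian bidiagonalization [14]. Lemma 8 is in the spirit of the lower bound in [9], and Lemma 6 is a Lindeberg argument in the spirit of [15].

Section II gives the model, Section III the method and Section IV the lower bounds. Section V concludes, and Section VI contains all proofs.

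## II. Preliminaries

### A. The Problem Setup

We observe $N$ independent copies of $(Z,D,Y)$, where $D\in\{1,\dots,n\}$ and $Y=Y^D$. The target is $\theta^{i,j}=\theta^i-\theta^j$, with $\theta^i=\mathbb E Y^i$ and $i\ne j$.

Fix $n\ge2$, $\ell\ge1$ and $\kappa\in(0,1/2]$. Put $d=n-1$, $\mathbf 1_i=\mathbf 1\{D=i\}$ and $\mathbf D=(\mathbf 1_1,\dots,\mathbf 1_d)^\top$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$.

**Assumption 1 (Covariates).** $Z\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$, with unknown $\mu$ and unknown $0\prec\Sigma\preceq2I$.

**Assumption 2 (Assignment).** For an unknown affine function $\eta\sim\mathcal N(0,I_d)$ of $Z$,
$$D=\arg\max_j\{c_j+b_j^\top\eta+\nu_j\}.$$
The vectors $b_1,\dots,b_n$ are affinely independent. The noise $\nu$ is independent of $Z$ and has finite moments of all orders. It may be zero.

**Assumption 3 (Visible confounding).** The least singular value of $\operatorname{Cov}(Z,\eta)$ is at least $\kappa$.

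**Assumption 4 (Ignorability and outcomes).** $(Y^1,\dots,Y^n)$ is independent of $D$ given $Z$. Each $g^i(Z)=\mathbb E[Y^i\mid Z]$ belongs to $\mathcal P_\ell$, and $\mathbb E(Y^i)^4\le2$.

Assumption 3 is automatic if $\Sigma\succeq\kappa^2I$. The functions $\Lambda_i(\eta)=\mathbb P(D=i\mid Z)$ form the *link*, which stays fixed as $N$ and $p$ grow. Constants may depend on the link, $\ell$ and $\kappa$. All $O_P$ statements are uniform over the rest of the model.

**Example 1.** Gumbel noise gives multinomial logit assignment. The case $n=3$, $\nu=0$, $\ell=2$ has the form of the simulations in [1]. The *binary probit link* assigns $D=1$ when
$$\tilde\eta:=\frac{\eta+\sigma\nu}{\sqrt{1+\sigma^2}}>c,\qquad \nu\sim\mathcal N(0,1),\quad \sigma\ge0.$$
At $\sigma=0$, every propensity score is 0 or 1.

The minimax error is
$$\mathcal R=\inf\Big\{s:\ \text{some }\hat\theta\text{ has }\sup_P P(|\hat\theta-\theta^{i,j}|>s)\le\tfrac1{10}\Big\},$$
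where $P$ ranges over Assumptions 1–4 with the given link.

### B. Pooled Orthogonal Scores

**Definition 1 (Pooled Orthogonal Condition).** Let $T$ be a random vector in $\mathbb R^d$. A polynomial $w$ is *pooled orthogonal for* $(i,T)$ if
$$\mathbb E[\mathbf 1_i\,G(T)\,\partial^\alpha w(T)]=\mathbf 1\{\alpha=0\}\,\mathbb E G(T)\tag{1}$$
for all polynomials $G$ and multi-indices $\alpha$ with $\deg G+|\alpha|\le\ell$.

The equations with $\alpha=0$ are balancing conditions. The others set derivatives in the index to zero, as the orthogonal condition of [1], [3] does, but without conditioning on $Z$. Every moment in (1) can be estimated by a sample mean.

**Definition 2 (Order).** The order $r_i$ is the least degree of a pooled orthogonal polynomial for $(i,\eta)$. It depends only on $\Lambda_i$ and $\ell$.

**Example 2.** For $\mathbf 1_1=\mathbf 1\{\eta>0\}$ and $\ell=1$, the polynomial $\frac{2\pi}{4-\pi}\,\eta(\sqrt{8/\pi}-\eta)$ is pooled orthogonal. It gives weight zero to units at the cutoff.

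## III. The Proposed Method

### A. Construction of the Score

Call $T$ a *pilot* if it is an affine function of $Z$, $T\sim\mathcal N(0,I_d)$, and $R=\operatorname{Cov}(T,\eta)$ is invertible. Let $H_k$ be the $k$th Hermite tensor. For $W=\sum_k\langle W_k,H_k\rangle$, define
$$W^R(x)=\sum_k\big\langle W_k,(R^{-1})^{\otimes k}H_k(x)\big\rangle .$$

**Theorem 1 (Pooled score).** Suppose Assumptions 1–4 hold.

(a) $\ell+1\le r_i<\infty$.

(b) Let $T$ be any pilot. If $W$ is pooled orthogonal for $(i,\eta)$, then $W^R$ is pooled orthogonal for $(i,T)$. For every pooled orthogonal $w$ for $(i,T)$ and every $\hat g\in\mathcal P_\ell$,
$$\mathbb E\big[\hat g(Z)+\mathbf 1_i\,w(T)\,(Y-\hat g(Z))\big]=\theta^i.$$

(c) If $\nu=0$, then $r_i\le n\ell$. For every binary probit link, $\max(r_1,r_2)=2\ell$.

Thus errors in the pilot and in $\hat g$ cause no bias, whatever their size. We take $\hat g=0$ below.

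### B. Establishment of the Estimators

Let $A=\mathbb E[\eta\mathbf D^\top]$. This matrix depends only on the link and is invertible by Lemma 5.

**Algorithm 1 (Estimation of $\theta^i$).**

1. Split the sample in half. On the first half, compute the sample covariance $\hat M$ between $Z$ and $\mathbf D$.
2. Let $\hat{\mathbb E}$ average over the second half. Center $\hat M^\top Z$ and orthonormalize its coordinates by Gram–Schmidt under $\hat{\mathbb E}$. Call the result $\hat T$.
3. *Known link.* Take $W$ of degree $r_i$ as in Definition 2. Set $\hat R=\hat{\mathbb E}[\hat T\mathbf D^\top]A^{-1}$ and $\hat w=W^{\hat R}$.
4. *Unknown link.* Instead, choose $\bar r$ and let $\hat w\in\mathcal P_{\bar r}$ minimize
$$N\sum_{|\alpha|+|\beta|\le\ell}\Big(\hat{\mathbb E}[\mathbf 1_i\hat T^\beta\partial^\alpha w(\hat T)]-\mathbf 1\{\alpha=0\}\hat{\mathbb E}\hat T^\beta\Big)^2+\|w\|^2,$$
where $\|w\|$ is the Euclidean norm of the coefficients.
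5. Return $\hat\theta^i=\hat{\mathbb E}[\mathbf 1_i\hat w(\hat T)Y]$, or zero if a required inverse does not exist.

Write
$$\varepsilon_r=N^{-1/2}(1+p/N)^{r/2}.$$

**Theorem 2 (Rates of the estimators).** Suppose Assumptions 1–4 hold.

(a) If $\varepsilon_{r_i}\le1$, Step 3 gives $\hat\theta^i-\theta^i=O_P(\varepsilon_{r_i})$.

(b) For a binary probit link and $\varepsilon_{2\ell}\le1$, the rate $O_P(\varepsilon_{2\ell})$ is attainable without knowing $c$ or $\sigma$.

(c) For fixed $\bar r\ge r_i$, Step 4 gives error $O_P(\varepsilon_{r_i+\ell})$. This is $O_P(N^{-1/2})$ when $p=O(N)$.

(d) Let $p=O(N)$, and let the link have bounded derivatives of every order. Replace Gaussianity by
$$Z=\mu+\Omega X,\qquad\eta=V_0^\top X,\qquad\|\Omega\|^2\le2,\qquad V_0^\top V_0=I_d.$$
Here $X\in\mathbb R^p$ has independent standardized coordinates with uniformly bounded moments of each order. Suppose $\|V_0\|_4+\|\Omega^\top\Omega V_0\|_4=O(N^{-1/4})$ in the entrywise norm. Then Step 4 with fixed $\bar r\ge r_i$ still has error $O_P(N^{-1/2})$, where $r_i$ is the Gaussian order.

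The norm condition in (d) holds if $p\asymp N$ and both matrices have entries $O(p^{-1/2})$.

## IV. Optimality Studies

### A. The Minimax Rate

**Theorem 3 (Main result).** Fix any link in Assumption 2 and let $r=\max(r_i,r_j)$. There are constants $c_0,C_0>0$ such that, for all large $N$ and all $p\ge d$,
$$c_0\min(1,\varepsilon_r)\ \le\ \mathcal R\ \le\ C_0\min(1,\varepsilon_r).$$
Hence root-$N$ estimation is possible exactly when $p=O(N)$, and consistent estimation exactly when $p=o(N^{1+1/r})$.

For binary probit or deterministic assignment, this gives the following rates below the critical dimension.

| Outcome | Optimal degree | Minimax error | Critical dimension |
|---|---|---|---|
| Linear | 2 | $N^{-1/2}(1+p/N)$ | $N^{3/2}$ |
| Quadratic | 4 | $N^{-1/2}(1+p/N)^2$ | $N^{5/4}$ |
| Degree $\ell$ | $2\ell$ | $N^{-1/2}(1+p/N)^\ell$ | $N^{1+1/(2\ell)}$ |

The exponent has a simple source. The pilot has correlation of order at least $(1+p/N)^{-1/2}$ with the index, and each degree of the weight costs one inverse power of this correlation. The lower bound shows that no procedure avoids the cost, because for $p\gg N$ some recorded directions of $Z$ act like hidden confounders.

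### B. Well-Conditioned Covariates

The proof of Theorem 3 uses a nearly singular $\Sigma$. For noisy probit assignment and polynomially growing $p$, this is unnecessary.

**Theorem 4.** Fix a binary probit link with $\sigma>0$, any $\delta>0$, and $1<a<1+1/(2\ell)$. Let $p=\lfloor N^a\rfloor$. Over the submodel $\|\Sigma-I\|\le\delta$, the minimax error still has order $N^{-1/2}(p/N)^\ell$. The constants may also depend on $a$ and $\delta$.

## V. Conclusion

In the Gaussian polynomial model, pooled orthogonality gives an observable, exactly unbiased score with no inverse propensity. Derivatives up to order $k=\ell$ suffice. For a known link, the least feasible degree $r$ is optimal among all estimators. We have not determined the minimax exponent for an unknown link when $p\gg N$, or for well-conditioned covariates under non-probit links. The results also do not cover confounding that vanishes with $N$.

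## VI. Appendices

Let $\gamma_p$ be standard Gaussian measure on $\mathbb R^p$, and let $\phi,\Phi$ be the standard normal density and distribution function. We use three standard facts.

- *Mehler's formula.* If $x,x'$ are jointly Gaussian standard vectors, then $\mathbb E[H_k(x)\mid x']=\operatorname{Cov}(x,x')^{\otimes k}H_k(x')$.
- *Hypercontractivity.* If $F\in\mathcal P_k$ and $q\ge2$, then $\|F\|_q\le(q-1)^{k/2}\|F\|_2$ under $\gamma_p$.
- *Concentration.* If $F$ is $L$-Lipschitz, then $\gamma_p(F\le\int F\,d\gamma_p-s)\le e^{-s^2/(2L^2)}$.

We write $\partial_j^*=x_j-\partial_j$ for the Gaussian adjoint of $\partial_j$.

### A. Proof of Theorem 1

**Two identities.** Let $(Z,\eta,T)$ be jointly Gaussian, with $\eta,T$ standard and $R=\operatorname{Cov}(T,\eta)$ invertible. Let $\rho$ be the least singular value of $R$. Enlarging the probability space if needed, write
$$T=R\eta+\Delta\zeta,\qquad\Delta=(I-RR^\top)^{1/2},$$
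where $\zeta$ is standard, independent of $\eta$, and jointly Gaussian with $Z$. For $g\in\mathcal P_\ell$,
$$\mathbb E[g(Z)\mid\eta,\zeta]=\sum_{|\alpha|\le\ell}G_\alpha(\eta)H_\alpha(\zeta).\tag{2}$$
Here $\deg G_\alpha\le\ell-|\alpha|$, $\mathbb EG_0=\mathbb Eg$, and all coefficients are $O(\|g\|_2)$.

For a polynomial $w$, put $W(\eta)=\mathbb E[w(T)\mid\eta]$. Then $\mathbb E[\nabla w(T)\mid\eta]=R^{-\top}\nabla W$. Integration by parts in $\zeta$ gives, for every bounded $\Lambda$,
$$\mathbb E[\Lambda(\eta)w(T)g]=\sum_\alpha\mathbb E\big[\Lambda\,G_\alpha\,(\Delta R^{-\top}\nabla)^\alpha W\big].\tag{3}$$

Alternatively, substitute $\eta=R^{-1}(T-\Delta\zeta)$ in (2) and rewrite it as $\sum_\alpha H_\alpha(\zeta)Q_\alpha(T)$. Integration by parts and the product rule give
$$\mathbb E[\Lambda(\eta)w(T)g]=\sum_\alpha\mathbb E\big[\Lambda(\eta)\,q_\alpha(T)\,\partial^\alpha w(T)\big].\tag{4}$$
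The polynomials $q_\alpha\in\mathcal P_{\ell-|\alpha|}$ do not depend on $\Lambda$ or $w$, and their coefficients are $O(\rho^{-\ell}\|g\|_2)$. Taking $\Lambda=w=1$ shows that $\mathbb Eq_0(T)=\mathbb Eg$.

**Duality.** System (1) consists of finitely many linear equations. If it has no solution for $(i,\eta)$ in a linear space $\mathcal W$, there are therefore $G_\alpha\in\mathcal P_{\ell-|\alpha|}$ with
$$\mathbb EG_0=1,\qquad\sum_\alpha\mathbb E[\Lambda_iG_\alpha\partial^\alpha W]=0\quad\text{for all }W\in\mathcal W.\tag{5}$$

**Part (a).** Suppose (5) holds for all polynomials. By dominated convergence it holds for $W(x)=e^{y^\top x-\|y\|^2/2}$. Hence
$$\sum_\alpha y^\alpha\,\mathbb E[\Lambda_i(\eta+y)G_\alpha(\eta+y)]=0\quad\text{for all }y.$$
Affine independence gives $y_0$ with $(b_i-b_j)^\top y_0>0$ for all $j\ne i$. As $s\to\infty$, $\mathbb E[1-\Lambda_i(\eta+sy_0)]$ decays faster than every power of $s$. By Cauchy–Schwarz, the polynomial
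$$s\mapsto\sum_\alpha(sy_0)^\alpha\,\mathbb EG_\alpha(\eta+sy_0)$$
tends to zero. It therefore vanishes identically, although its value at zero is 1. This contradiction proves $r_i<\infty$.

If $1\le\deg W\le\ell$, some derivative of order $\deg W$ is a nonzero constant, which violates (1). A constant solution would force $\mathbb E[\mathbf 1_i\eta]=0$. This is impossible, because $\Lambda_i$ increases from 0 to 1 in direction $y_0$. Thus $r_i\ge\ell+1$.

**Part (b).** Mehler's formula gives $\mathbb E[W^R(T)\mid\eta]=W$. Apply (3) with $w=\partial^\beta W^R$ and $g=G(T)$, where $\deg G+|\beta|\le\ell$. The term indexed by $\alpha$ multiplies derivatives of $W$ of order $|\alpha|+|\beta|$ by a polynomial of degree at most $\ell-|\alpha|-|\beta|$. It vanishes unless $\alpha=\beta=0$, when it equals $\mathbb EG(T)$. This proves (1) for $W^R$.

For any pooled orthogonal $w$, (4) gives $\mathbb E[\mathbf 1_iw(T)g]=\mathbb Eg$. Take $g=g^i-\hat g$.

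**Part (c).** If $\nu=0$, arm $i$ is $\{L_1>0,\dots,L_d>0\}$ for affine functions $L_j$ of $\eta$. Put $\Pi=\prod_jL_j^\ell$. The form $\mathbb E[\mathbf 1_i\Pi KG]$ is positive definite on $\mathcal P_\ell$. So there is a unique $K\in\mathcal P_\ell$ such that
$$W=\Pi K\quad\text{satisfies}\quad\mathbb E[\mathbf 1_iWG]=\mathbb EG\quad(G\in\mathcal P_\ell).\tag{6}$$
Derivatives of $W$ of order below $\ell$ vanish on the boundary of the arm. For $\alpha\ne0$ and $\deg G+|\alpha|\le\ell$, it follows that
$$\mathbb E[\mathbf 1_iG\,\partial^\alpha W]=\mathbb E[\mathbf 1_iW(\partial^*)^\alpha G]=\mathbb E(\partial^*)^\alpha G=0.$$
Hence $r_i\le n\ell$.

Now let $\mathbf 1_1=\mathbf 1\{\eta>c\}$. After exchanging the arms if necessary, $c\ge0$. Let $W$ be any solution. If its derivatives of order below $j<\ell$ vanish at $c$, then
$$0=\mathbb E[\mathbf 1_1W^{(j+1)}]=-W^{(j)}(c)\phi(c)+\mathbb E[\mathbf 1_1WH_{j+1}]=-W^{(j)}(c)\phi(c).$$
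By induction, $W=(x-c)^\ell K$ for some polynomial $K$.

Let $P_*$ be the monic orthogonal polynomial of degree $\ell$ for the weight $(x-c)^\ell\phi(x)$ on $(c,\infty)$. Its roots are positive, so its even coefficients all have sign $(-1)^\ell$. Thus $\mathbb EP_*(\eta)\ne0$. If $\deg K<\ell$, orthogonality gives $\mathbb E[\mathbf 1_1WP_*]=0$, contradicting (1). Hence $r_1=2\ell$.

For $\sigma>0$, use $(\tilde\eta,\eta)$ in place of $(\eta,T)$. The proof of (b) turns a solution for $\tilde\eta$ into one for $\eta$. Conversely, if $w$ is a solution for $\eta$, compare (3) and (4) with $g=G(\tilde\eta)H_k(\zeta)$. Since $\Delta\ne0$, this shows that $\mathbb E[w(\eta)\mid\tilde\eta]$ is a solution for $\tilde\eta$. Both maps preserve degree. ∎

### B. Proof of Theorem 2

Condition on the first half of the sample. Let $T$ be the population Gram–Schmidt standardization of $\hat M^\top Z$.

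**Lemma 5.** The matrix $A$ is invertible. With probability tending to one, $T$ is a pilot, and $\rho^{-2}=O_P(1+p/N)$.

*Proof.* Fix $y\ne0$. Holding $\nu$ and the part of $\eta$ orthogonal to $y$ fixed, $y^\top b_D$ is a nondecreasing, nonconstant function of $y^\top\eta$. Their covariance is therefore positive, so $y^\top A\ne0$.

Put $B=\operatorname{Cov}(Z,\eta)$ and $M=\operatorname{Cov}(Z,\mathbf D)=BA$. For fixed $v$,
$$\mathbb E\|v^\top(\hat M-M)\|^2\le Cv^\top\Sigma v/N.$$
Thus $\|\hat M^\top\Sigma\hat M\|=O_P(1+p/N)$ and $\hat M^\top B=A^\top B^\top B+O_P(N^{-1/2})$. By Assumption 3, the singular values of $A^\top B^\top B$ are bounded below. ∎

We have $\hat T=(I+O_P(N^{-1/2}))T+O_P(N^{-1/2})$. By Chebyshev's inequality, for each fixed $\beta$,
$$\hat{\mathbb E}[F\hat T^\beta]-\mathbb E[FT^\beta]=O_P(N^{-1/2}),\qquad F\in\{1,\mathbf 1_j,\mathbf 1_jY\}.\tag{7}$$

**Part (a).** Put $y_k=\mathbb E[\mathbf 1_iYH_k(T)]$. Theorem 1 gives
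$$\theta^i=\sum_{k\le r_i}\langle W_k,(R^{-1})^{\otimes k}y_k\rangle.$$
Applying (3) to the entries of $(R^{-1})^{\otimes k}H_k$ shows that $\|(R^{-1})^{\otimes k}y_k\|\le C\rho^{-\ell}$.

By (7), $\hat R-R=O_P(N^{-1/2})$. Since $r_i\ge2$ and $\varepsilon_{r_i}\le1$, we have $\rho^{-1}=O_P(N^{1/4})$. Therefore $\hat R^{-1}R=I+O_P(N^{-1/2}/\rho)$, and
$$\hat\theta^i-\theta^i=O_P\big(N^{-1/2}(\rho^{-r_i}+\rho^{-\ell-1})\big).$$
Now use $r_i\ge\ell+1$ and Lemma 5.

**Part (b).** Apply Step 3 with the index $\tilde\eta$, the polynomial (6), and the estimated threshold $\hat c=\Phi^{-1}(1-\hat{\mathbb E}\mathbf 1_1)$. This does not use $\sigma$. The coefficients in (6) and $A=\phi(c)$ are smooth in $c$, and $\hat c-c=O_P(N^{-1/2})$. The preceding proof applies with an additional error $O_P(N^{-1/2}\rho^{-\ell})$.

**Part (c).** Write (1) on $\mathcal P_{\bar r}$ as $\mathsf Hw=\mathsf b$. It has the solution $W^R$, of norm $O(\rho^{-r_i})$. Comparing objective values and using (7),
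$$\|\hat w\|+\sqrt N\,\|\mathsf H\hat w-\mathsf b\|=O_P(\rho^{-r_i}).$$
Let $y=(\mathbb E[\mathbf 1_iYT^\beta])_\beta$. Identity (4) says that $y=\mathsf H^\top q$ and $\theta^i=q^\top\mathsf b$, with $\|q\|\le C\rho^{-\ell}$. Hence
$$\hat\theta^i-\theta^i=\hat w^\top(\hat y-y)+q^\top(\mathsf H\hat w-\mathsf b)=O_P(N^{-1/2}\rho^{-r_i-\ell}).$$

Part (d) needs a comparison with the Gaussian case.

**Lemma 6.** Let $X$ be as in (d) and let $X^*\sim\gamma_p$. Let $V$ have a fixed number of columns and rows $v_j$ with $\sum_j\|v_j\|^2\le C$. Put $\iota^2=\sum_j\|v_j\|^4$. For each $g\in\mathcal P_\ell$ there is $\tilde g\in\mathcal P_\ell$ with $\mathbb E\tilde g(X^*)=\mathbb Eg(X)$ and $\|\tilde g(X^*)\|_2\le\|g(X)\|_2$ such that
$$\big|\mathbb E[f(V^\top X)g(X)]-\mathbb E[f(V^\top X^*)\tilde g(X^*)]\big|\le C_f\,\iota\,\|g(X)\|_2$$
for every smooth $f$ whose derivatives have polynomial growth. If $g$ is affine, then $\tilde g=g$.

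*Proof.* Expand $g$ in products $\psi_\alpha$ of orthonormal polynomials of the coordinates, with $|\alpha|\le\ell$. Let $\tilde g$ be its multilinear part, and put $F(x)=f(V^\top x)$.

By orthogonality, $\mathbb E[F\psi_\alpha]$ is unchanged when $F$ is replaced by its Taylor remainder of order $\alpha_j$ in each coordinate with $\alpha_j>0$. Cauchy–Schwarz and the moment bounds give
$$|\mathbb E[F\psi_\alpha]|\le C\prod_j\|v_j\|^{\alpha_j}.$$
The squares sum to $O(\iota^2)$ over indices with some $\alpha_j\ge2$.

For a multilinear index with support $S$, the same remainder formula gives
$$\mathbb E\Big[F\prod_{j\in S}X_j\Big]=\mathbb E\big[\partial_SF|_{X_S=0}\big]+O\Big(\prod_{j\in S}\|v_j\|\sum_{j\in S}\|v_j\|\Big),$$
and likewise for $X^*$. Replace the remaining coordinates by Gaussians one at a time. Two moments match, so the main term changes by at most $C\prod_{j\in S}\|v_j\|\sum_j\|v_j\|^3$. Also $\sum_j\|v_j\|^3\le C\iota$. The squared differences thus sum to $O(\iota^2)$ over $S$. Cauchy–Schwarz against the coefficients of $g$ finishes the proof. ∎

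**Part (d).** Lemma 6 with affine $g$ gives $\operatorname{Cov}(X,\mathbf D)=V_0A+O(N^{-1/2})$ in norm, where $A$ is the Gaussian matrix. The proof of Lemma 5 then gives $\rho^{-1}=O_P(1)$ and $\|(\hat M^\top\Sigma\hat M)^{-1}\|=O_P(1)$.

Each entry of $\Omega^\top(\hat M-M)$ has fourth moment $O(N^{-2})$. Together with the assumed norm bound, this shows that the coefficient matrix of $(\eta,T)$ has $\iota=O_P(N^{-1/2})$. By Lemma 6, (7) holds with the population moments of a Gaussian model having regression $\tilde g$ and the same $\theta^i$ and $R$. The proof of (c) applies. ∎

### C. A Lemma on Hidden Directions

**Lemma 7.** Fix $K,r$ and let $N\le p\le N^2$. Let $U$ be a uniformly distributed $p\times K$ matrix with orthonormal columns. Given $U$, draw $N$ independent triples $(Z,L,\epsilon)$ with density
$$f_l(U^\top z)+\epsilon\,t\,m_l(U^\top z),\qquad|tm_l|\le f_l,$$
relative to the product of $\gamma_p$, a probability measure $Q$ and a fair sign. Let $P_t$ be the law of the sample, averaged over $U$. With norms in $L_2(\gamma_K\otimes Q)$, assume:

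1. $\|f\|+\|m^2/f\|\le C$;
2. $f_l\ge c>0$ on the unit ball whenever $m_l\not\equiv0$;
3. the projection of $m$ on functions that lie in $\mathcal P_{r-1}$ for each $l$ has norm at most $N^{-r}$.

Then $\mathrm{KL}(P_t\|P_0)\le C'Nt^2(N/p)^r$.

*Proof.* All expectations are under $P_t$. Let $\mathcal F$ be generated by any part of the sample. Let $U'$ be a conditionally independent copy of $U$ given $\mathcal F$, and put $\omega=\|U^\top U'\|$.

*Step 1: overlap.* We claim that
$$\mathbb E\omega^k\le C_k(N/p)^k.\tag{8}$$
It suffices to treat even $k$. Bounding $\omega$ by the entries of $U^\top U'$ and using Cauchy–Schwarz, it suffices to prove the same bound for $\mathbb E\|\mathbb E[u^{\otimes k}\mid\mathcal F]\|^2$, for each column $u$.

Multiply $u$ by an independent radius to obtain $X\sim\gamma_p$. Let $\Theta$ be a symmetric tensor of norm one. Contracting two indices increases a tensor's norm by a factor of at most $\sqrt p$. So the Hermite component of $\langle\Theta,X^{\otimes k}\rangle$ of degree $k-2j$ has $L_2$ norm at most $Cp^{j/2}$. Hypercontractivity and $p\le N^2$ give
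$$\|\langle\Theta,X^{\otimes k}\rangle\|_{2N+2}\le CN^{k/2}.$$

The joint density of $X$ and the sample, relative to the product reference measure, has $L_1$ norm 1 and $L_2$ norm at most $C^N$. By interpolation, its $L_{1+1/N}$ norm is bounded. Hölder's inequality now gives $\mathbb E\langle\Theta,X^{\otimes k}\rangle^2\le CN^k$, even when $\Theta$ depends on the sample. Choose $\Theta$ parallel to $\mathbb E[X^{\otimes k}\mid\mathcal F]$. Since $\mathbb E\|X\|^k\ge p^{k/2}$, (8) follows.

*Step 2: chain rule.* The law of all pairs $(Z,L)$ does not depend on $t$. Reveal them first, and then reveal the signs in order. For unit $j$, let $\mathcal F$ contain the other pairs and the earlier signs. Put $\bar m_l(z)=\mathbb E[m_l(U^\top z)\mid\mathcal F]$ and define $\bar f_l$ similarly. A sign of mean $x$ has divergence at most $x^2$ from a fair sign. Thus unit $j$ contributes at most
$$t^2\,\mathbb E\iint\bar m_l^2/\bar f_l\ d\gamma_p\,dQ.\tag{9}$$
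We have $\|m\|^2\le\|f\|\,\|m^2/f\|$. Mehler's formula, condition 3 and (8) give
$$\mathbb E\iint\bar m_l^2\,d\gamma_p\,dQ\le C\,\mathbb E\omega^r+N^{-2r}\le C(N/p)^r.$$

*Step 3: the denominator.* Take a smooth $0\le\psi\le c$ supported in the unit ball, with Gaussian mean $2c_1>0$. The function $\bar\psi(z)=\mathbb E[\psi(U^\top z)\mid\mathcal F]$ has the same mean, and $\|\nabla\bar\psi\|^2\le C\,\mathbb E[\omega\mid\mathcal F]$. Concentration and Jensen's inequality give
$$\gamma_p(\bar\psi<c_1)\le C\,\mathbb E[\omega^{2r}\mid\mathcal F].$$
Outside this set, the relevant denominators in (9) are at least $c_1$. On it, use $\bar m_l^2/\bar f_l\le\mathbb E[(m_l^2/f_l)(U^\top z)\mid\mathcal F]$ and Cauchy–Schwarz. Both parts of (9) are $O(t^2(N/p)^r)$. Sum over the units. ∎

### D. Proof of Theorem 3

The upper bound follows from Theorem 2(a), or from the zero estimator when $\varepsilon_r>1$.

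For the lower bound, assume $r=r_i$ and set all other potential outcomes to zero. It suffices to find two mixtures, with $\theta^i=0$ and $\theta^i=t$, whose total variation distance is below $4/5$. Then $\mathcal R\ge t/2$.

If $p\le C_1N$, use an independent sign $Y^i$ with mean $0$ or a small multiple of $N^{-1/2}$. If $p>N^2$, append independent noise coordinates to the construction for $p=N^2$. We may therefore assume $C_1N\le p\le N^2$, with $C_1$ large.

**The regression.** Let $T,S$ be independent $\mathcal N(0,I_d)$ vectors, and put $\eta=(T+S)/\sqrt2$ and $\zeta=(T-S)/\sqrt2$. Take $G_\alpha$ from (5) with $\mathcal W=\mathcal P_{r-1}$, and set $g=\sum_\alpha G_\alpha(\eta)H_\alpha(\zeta)$. Define
$$\mathcal AF=\big(\mathbb E[\Lambda_i(\eta)F\,T^\beta]\big)_{|\beta|<r}.$$
Then $\mathbb Eg=1$, and (3) gives $\mathcal Ag=0$.

**The outcome law.** For $s\ge1$, let $I_s$ indicate $s-1\le\|(T,S)\|<s$. Choose a linear right inverse $\mathcal B$ of $\mathcal A$, from the finite-dimensional space $\mathcal A(L_\infty)$ into $L_\infty$. Put
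$$g_s=gI_s-\mathcal B\mathcal A(gI_s),\qquad\lambda_s=2^{-s-1}+I_s/2.$$
Then $\mathcal Ag_s=0$, $\sum_sg_s=g$ and $\sum_s\lambda_s=1$. Gaussian tails give $|g_s|\le Cs^\ell\lambda_s$.

Given $(T,S)$ and independently of $D$, draw $s$ with probability $\lambda_s$. Set $Y^i=c_2s^\ell\epsilon$, where the sign $\epsilon$ has mean $tg_s/(c_2s^\ell\lambda_s)$. For small $c_2$ and $0\le t\le c_2/C$, this is a valid law with conditional mean $tg$ and fourth moment at most 2.

**An auxiliary experiment.** Let $Z\sim\gamma_p$ and $T=U^\top Z$, with $U$ uniform and $S$ unobserved and independent of $Z$. Use the mark $L=(i,s)$ when $D=i$. Otherwise use $L=D$ and a fair sign.

Take $Q(i,s)=2^{-s}/n$ and $Q(j)=1/n$ for $j\ne i$. Then
$$f_{(i,s)}(x)=n2^s\,\mathbb E[\Lambda_i\lambda_s\mid T=x],\qquad m_{(i,s)}(x)=\frac{n2^s}{c_2s^\ell}\,\mathbb E[\Lambda_ig_s\mid T=x].$$
Gaussian tails and $|m|\le Cf$ give condition 1 of Lemma 7. Condition 2 holds because $f_{(i,s)}(x)\ge\mathbb E[\Lambda_i\mid T=x]$, a positive continuous function. Condition 3 follows from $\mathcal Ag_s=0$. For $t$ a small multiple of $\min(1,\varepsilon_r)$, Pinsker's inequality gives $\mathrm{TV}(P_t,P_0)\le1/4$.

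**Restoring ignorability.** Take a uniform orthonormal frame $(U,U_1)$ with $2d$ columns. Put
$$Z=UT+\delta_1U_1S+Z_\perp,$$
where $Z_\perp$ is standard Gaussian on the orthogonal complement and $0<\delta_1\le1$. Now $T$ and $S$ are linear functions of $Z$, and $\operatorname{Cov}(Z,\eta)=(U+\delta_1U_1)/\sqrt2$. Assumptions 1–4 hold, with $\theta^i=t$.

Condition on $U$ and all values of $(T,S,D,Y)$. In both experiments, the covariate matrix projected on $U^\perp$ is invariant under rotations of that space. Its law is thus determined by that of its $N\times N$ Gram matrix. The two Gram matrices are
$$\mathsf W_{p-2d}+\delta_1^2\mathbf S\mathbf S^\top\qquad\text{and}\qquad\mathsf W_{p-d},$$
where $\mathsf W_k$ is standard Wishart with $k$ degrees of freedom and $\mathbf S$ stacks the values of $S$.

The Wishart law has a density, so the effect of the shift vanishes in total variation as $\delta_1\to0$. By Bartlett's decomposition, the Cholesky factors of the two Wishart matrices have independent entries. Their laws differ only in the $N$ squared diagonal entries, which are $\chi^2_k$ and $\chi^2_{k+d}$ with $k\ge p/2$. Their divergence is therefore $O(N/p)$.

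For large $C_1$ and small $\delta_1$, each of the two mixtures is within $1/8$ of its auxiliary version. Their distance is at most $1/2$. ∎

### E. Proof of Theorem 4

**Lemma 8.** For each $a>1$ there is an integer $m_0$, depending only on $a$, with the following property. Let $p\asymp N^a$. Let $\mathsf C,\mathsf C'$ be $p\times p$ covariance matrices that differ from $I$ by bounded rank and have spectra in a fixed compact subinterval of $(0,2)$. Let $e,e'$ be unit vectors with
$$e^\top\mathsf C^ke-e'^\top\mathsf C'^ke'=O(p^{-1/2}),\qquad1\le k\le m_0.\tag{10}$$
If $X,X'$ have $N$ independent centered Gaussian rows with these covariances, then the total variation distance between $(Xe,XX^\top)$ and $(X'e',X'X'^\top)$ tends to zero.

*Proof.* We repeatedly remove one row and one column, coupling the removed statistics.

*One reduction.* Put $\mu_k=e^\top\mathsf C^ke$ and $y=Xe\sim\mathcal N(0,\mu_1I_N)$. The projection of $X$ on $e^\perp$ is $yb^\top$ plus independent Gaussian rows of covariance $\mathsf C_+$, where
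$$b=\mathsf Ce/\mu_1-e,\qquad\mathsf C_+=(\mathsf C-\mathsf Cee^\top\mathsf C/\mu_1)|_{e^\perp}.$$
The inverse of $\mathsf C_+$ is the compression of $\mathsf C^{-1}$ to $e^\perp$. Hence the rank and spectral bounds persist.

Rotate the rows so that $y$ points along the first axis. The first projected row is then $z\sim\mathcal N(\|y\|b,\mathsf C_+)$. The other rows form an independent centered matrix $X_+$. With $e_+=z/\|z\|$, the observation is a function of
$$y,\qquad\|z\|,\qquad(X_+e_+,\,X_+X_+^\top).$$

*Coupling.* Since $N(\mu_1-\mu_1')^2\to0$, we can couple $y=y'$ with probability tending to one.

Put $J=\mathsf C_+-I$. Each $b^\top J^kb$ is a polynomial in $\mu_1^{-1},\mu_1,\dots,\mu_{k+2}$. For $k\le m_0-2$ it therefore matches its primed version to $O(p^{-1/2})$.

Let $z_0$ be the projection of $z$ on a subspace of fixed dimension containing $b$ and the range of $J$. Then $z_0=\|y\|b+O_P(1)$, so
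$$z_0^\top J^kz_0-z_0'^\top J'^kz_0'=O_P(\sqrt N),\qquad0\le k\le m_0-2.\tag{11}$$
The rest of $\|z\|^2$ is an independent chi-squared variable with $p-O(1)$ degrees of freedom. A shift of $o(\sqrt p)$ changes its law by $o(1)$ in total variation. By (11) with $k=0$, we can also couple $\|z\|=\|z'\|$ with probability tending to one.

Dividing (11) by $\|z\|^2$ shows that the new pairs satisfy (10), in probability, up to order $m_0-2$. Moreover, $s=\|(\mathsf C-I)e\|$ is replaced by
$$s_+=\|Jz_0\|/\|z\|=O_P\big(s\sqrt{N/p}+p^{-1/2}\big).$$

*The remaining matrix.* Take $k_0>1/(a-1)$ reductions and $m_0=2k_0$. At the end, $s=o_P(N^{-1/2})$. Replace $\mathsf C-I$ by its compression $J$ to $e^\perp$. This costs $O(Ns^2)$ in divergence and makes $Xe$ an independent standard Gaussian vector.

A uniform rotation of $e^\perp$ leaves the Gram matrix unchanged. After averaging over that rotation, the Gaussian second-moment formula relative to $J=0$ gives
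$$1+\chi^2=\mathbb E\det(I-J_1J_2)^{-N/2}\le\mathbb E\exp\big(CN\|U_1^\top U_2\|^2\big).$$
Here $J_1,J_2$ are independent rotations of $J$, with eigenvector frames $U_1,U_2$ for their ranges. The inequality uses bounded rank and the fact that $\|J\|$ is bounded away from 1. The entries of $\sqrt p\,U_1^\top U_2$ are uniformly sub-Gaussian, so the right side tends to 1. Both remaining experiments are therefore close to the isotropic one. ∎

We now prove Theorem 4. Its upper bound is contained in Theorem 3. For the lower bound, assume $c\ge0$, so that $r_1=2\ell$. Write $\Lambda=\Lambda_1$ and set $Y^2=0$. We may decrease $\delta$.

**Polynomials.** Take (5) with $\mathcal W=\mathcal P_{2\ell-1}$. Since $\Lambda''/\Lambda'$ is affine,
$$\sum_k(\partial^*)^k(\Lambda G_k)=\Lambda P+\Lambda'P_1,$$
where $P=\sum_k(\partial^*)^kG_k\in\mathcal P_\ell$ and $P_1\in\mathcal P_{\ell-1}$. Under $\gamma_1$, we thus have
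$$\mathbb EP=1,\qquad\Lambda P+\Lambda'P_1\perp\mathcal P_{2\ell-1}.\tag{12}$$

**Covariances.** Let $K=m_0+2$, and let $\Gamma$ be diagonal with $K$ distinct entries in $[1-\delta,1+\delta]$. The functions $x^{-1},1,\dots,x^{m_0}$ are linearly independent on these entries. We can therefore perturb the squared coordinates of a positive vector to obtain $h\in(0,1)$ and vectors $u_v$, $|v-1|\le h$, such that
$$u_v^\top\Gamma^{-1}u_v=v,\qquad u_v^\top\Gamma^ku_v\text{ does not depend on }v\quad(0\le k\le m_0).$$

Choose $q_0\in\mathcal P_\ell$ and $q_1\in\mathcal P_{\ell-1}$ whose convolutions with $\mathcal N(0,\sigma^2)$ are $P-P_1'$ and $P_1/h$, respectively.

**The two hypotheses.** Take a uniform frame $(U_1,U_2)$ with $2K$ columns. Let $Z$ have independent coordinates $x_1,x_2\sim\mathcal N(0,\Gamma)$ along it and be standard on its complement. For $\vartheta\in\{0,1\}$, put $(v_1,v_2)=(1+\vartheta h,1-\vartheta h)$ and
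$$\xi_j=u_{v_j}^\top\Gamma^{-1}x_j+\nu_j,\qquad\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2.$$
Here $\nu_1,\nu_2$, and $\nu_3$ below, are independent $\mathcal N(0,\sigma^2/2)$ variables. Define $x_\pm,\nu_\pm,U_\pm$ by the same sums and differences.

Assign $D=1$ when $\xi_++\nu_3>c\sqrt{1+\sigma^2}$. With $t=c_3\varepsilon_{2\ell}$, set
$$F=t\big\{\vartheta\,q_0(\xi_+-\nu_3)+q_1(\xi_+-\nu_3)\,\xi_-\big\}.$$
Let $Y^1$ be a sign of mean $F$ if $|F|\le1$, and let $Y^1=F$ otherwise.

The index $\eta=\xi_+-\nu_+$ is standard Gaussian and linear in $Z$. The noises $\nu_++\nu_3$, $\nu_+-\nu_3$ and $\nu_-$ are independent, so ignorability holds and the link is $\Lambda$. The remaining assumptions hold for large $N$. Finally, $\operatorname{Cov}(\xi_+,\xi_-)=\vartheta h$, and integration by parts gives $\theta^1=\vartheta t\,\mathbb EP=\vartheta t$.

**Reduction.** Replace each $\xi_j$ by
$$u_{1-h}^\top\Gamma^{-1}x_j+\sqrt{v_j-1+h}\;S_j+\nu_j,$$
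with new independent standard Gaussians $S_j$. Make the replacements one at a time, conditioning on the other block and its frame.

Apply Lemma 8 to the standardized $\xi_j$ and the covariates orthogonal to that other frame, with $e$ selecting $\xi_j$. The moments in (10) agree exactly. The spectral condition holds for small $\delta$, because $\sigma>0$. By rotation invariance, the statistics in that lemma are sufficient. Each replacement thus changes the sample law by $o(1)$.

After the replacements, put $\tau=u_{1-h}^\top\Gamma^{-1}x_+$ and $V=u_{1-h}^\top\Gamma^{-1}x_-$. Then
$$\xi_+=\tau+\sqrt h\,S+\nu_+,\qquad\xi_-=V+\sqrt h\,S'+\nu_-.$$
The variables $S,S'$ are standard. They are equal if $\vartheta=1$ and independent if $\vartheta=0$. Reveal $U_-$, and hence $x_-$. The frame $U_+$ is uniform in the remaining $p-K$ dimensions.

Split $F=F_1+F_2$, where $F_1=tq_1(\xi_+-\nu_3)V$. Generate $Y^1$ by drawing a fair coin $k\in\{1,2\}$ and then a sign of mean $2F_k$, clipped to $[-1,1]$. Since $t$ is a negative power of $N$, Gaussian tails show that this changes the sample law by less than every power of $N$. Reveal the coin too.

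**Applying Lemma 7.** The mark consists of $x_-$, $D$, the coin, and $Y$ when the coin is 1. Its joint law with $x_+$ is the same under both hypotheses. The remaining sign is $Y$ when $D=1$ and the coin is 2, and is an independent fair sign otherwise.

Under $\vartheta=0$, this sign is fair by the symmetry of $\sqrt hS'+\nu_-$. Under $\vartheta=1$, integration by parts in $S$ gives
$$\mathbb E[\mathbf 1_1F_2\mid x_+]=t\,\mathbb E\big[(\Lambda P+\Lambda'P_1)(\tau+\sqrt hS)\mid\tau\big].$$
The variable $\tau+\sqrt hS$ is standard and jointly Gaussian with $x_+$. By (12), the displayed function is orthogonal to every polynomial in $x_+$ of degree below $2\ell$. Clipping changes these moments by less than every power of $N$. This verifies condition 3 with $r=2\ell$.

Take $Q$ to be the law of $x_-$ times the uniform law on the finite marks. Both $f$ and $m^2/f$ are bounded by a fixed polynomial times $d\mathcal N(0,\Gamma)/d\gamma_K$. As $\Gamma\prec2I$, condition 1 holds. Condition 2 holds because $\mathbb P(D=1\mid x_+)$ is positive and continuous.

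The divergence is at most $CNt^2(N/p)^{2\ell}\le C'c_3^2$. For small $c_3$ and large $N$, the original mixtures have distance below $4/5$, while their targets differ by $t$. ∎
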